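# A Non-Adaptive Algorithm for Almost Exact Quantitative Group Testing at the Adversarial Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantitative group testing (QGT), $k$ of $n$ items are defective, and a test reports the number of defective items in a pool. We study non-adaptive designs against an adversary who knows both the design and the defective set. The adversary may change *every* outcome by up to $k^\beta$, replace a fraction $\tau$ of the outcomes by arbitrary values, and erase a fraction $\rho$. Exact recovery is then impossible, so the goal is to misclassify at most $\epsilon k$ items, for an arbitrarily small constant $\epsilon$.

Let the defective set be uniformly random and let $k=n^\alpha$ with $0<\alpha<1$. For all fixed $0\le\beta<1/2$ and $2\tau+\rho<1$, we prove that the number of tests needed has a sharp threshold at
$$\frac{1}{(1-2\tau-\rho)(1-2\beta)}\cdot\frac{2k\log(n/k)}{\log k}.$$
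A design sampled in polynomial time comes within a factor $1+\epsilon$ of the threshold and is decoded in time $O(k^{1+\epsilon})$. For arbitrary binary vectors, perturbations of size $n^\beta$ and $\epsilon n$ mistakes, the threshold is $2n/((1-2\tau-\rho)(1-2\beta)\log n)$. In that case one design works for all vectors, with decoding time $O(n^{1+\epsilon})$.

**Keywords:** Quantitative group testing, Adversarial noise, Concatenated codes, Reconstruction attacks

## 1. Introduction

Quantitative group testing asks for an unknown vector $\boldsymbol x\in\{0,1\}^n$, given its sums over chosen subsets of the coordinates. The same problem appears as coin weighing, as signature coding for the adder channel, and as the reconstruction of a database from counting queries. A non-adaptive design is a binary matrix $\boldsymbol T$, and its outcomes are $\boldsymbol{Tx}$.

When $\boldsymbol x$ has $k=n^\alpha$ ones, the information-theoretic lower bound on the number of noiseless tests is, to first order (Djackov, 1975),
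$$m_0\overset{\text{def}}{=}\frac{2k}{\log k}\log\frac nk. \tag{1}$$
Hahn-Klimroth and Müller (2022) gave a polynomial-time algorithm with $O(m_0)$ tests. Soleymani and Javidi (2024) obtained a faster decoder with $O(m_0\log\log k)$ tests. They split the items into blocks, take a BCH syndrome of each block, and compress the syndromes through a Kronecker product with a detecting matrix.

The denominator in (1) reflects the $\frac12\log k$ bits that one outcome can carry. Detecting matrices (Lindström, 1964; Cantor and Mills, 1966; Bshouty, 2009) extract these bits through exact cancellations among many outcomes, and one wrong outcome can spoil the computation. This raises the question of how much of the logarithmic saving an efficient algorithm can keep when no outcome can be trusted.

Earlier work treats three kinds of adversary.

*Bounded perturbations.* Dinur and Nissim (2003) showed that most of a database can be reconstructed from answers with error $o(\sqrt n)$. Li and Wang (2021) determined the optimal number of non-adaptive tests for unrestricted vectors under bounded perturbations, and gave efficiently decodable designs. Their model has no arbitrarily wrong answers.

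*Wrong answers, with all other answers exact.* Bshouty (2012) showed that exact recovery of unrestricted vectors is impossible when the fraction $\tau$ of wrong answers exceeds $1/4$. For $\tau<1/4$, Erdoğan et al. (2022) proved the lower bound $2n/((1-2\tau)\log n)$ and showed that random designs are within a factor $\log3$ of it. Their polynomial-time scheme, which follows Bshouty's, uses $O(n/\log\log n)$ tests.

*Both at once.* Dwork et al. (2007) studied this model in connection with privacy. With $O(n)$ queries having Gaussian weights, they showed that linear programming succeeds up to $\tau\approx0.239$ and fails beyond it. Dwork and Yekhanin (2008) reach $\tau$ close to $1/2$, using integer weights that grow with the noise.

We settle the first-order number of ordinary $0/1$ tests in the third model, with erasures allowed as well. Fix $0\le\beta<1/2$ and $\delta=2\tau+\rho<1$. Our contributions are as follows.

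- **Number of tests:** For a uniformly random defective set of size $k=n^\alpha$ and perturbations of size $k^\beta$, the threshold for recovery with an arbitrarily small fraction of mistakes is $m_0/((1-\delta)(1-2\beta))$ (Theorem 11).
- **Decoding complexity:** This threshold is approached with decoding time $O(k^{1+\epsilon})$, which is sublinear in $n$ for small $\epsilon$.
- **Arbitrary vectors:** For perturbations of size $n^\beta$, about $2n/((1-\delta)(1-2\beta)\log n)$ tests are necessary and sufficient to recover almost all entries of every binary vector. Decoding takes time $O(n^{1+\epsilon})$ (Theorem 12). Efficient reconstruction from counting queries therefore tolerates any fraction of wrong answers below $1/2$, with the optimal number of queries.

The design is randomized, and the hidden constants are very large. Once it has been sampled, the design is public and the decoder is deterministic.

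Section 2 gives the model and states a concatenation theorem. Section 3 relates binary tests to tests with large integer weights. Section 4 builds the design, analyses its decoder and derives the thresholds. Section 5 concludes.

## 2. Problem Setting and a Concatenated Construction

### 2.1. Notation

Logarithms are to base 2, and $|\boldsymbol x|$ is the Hamming weight. For $u\in\mathbb R$ and $\mathcal C\subset\mathbb R$, $\operatorname{dist}(u,\mathcal C)$ is the distance from $u$ to $\mathcal C$.

A *$D$-expander* is a $D$-regular graph whose normalized adjacency operator has norm at most $2/\sqrt D$ on functions of mean zero. For each fixed even $D\ge4$, such graphs exist on every sufficiently large number of vertices and can be constructed in polynomial time (Alon, 2021).

### 2.2. Problem Setting

Let $\mathscr B_{n,k}$ be the set of binary vectors of length $n$ and weight $k$.

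**Definition 1** *A word $\boldsymbol y\in(\mathbb Z\cup\{?\})^m$ is a $(\tau,\rho,\Delta)$-corruption of $\boldsymbol z\in\mathbb Z^m$ if at most $\rho m$ entries are erased, that is, equal to $?$, and at most $\tau m$ of the others satisfy $|y_v-z_v|>\Delta$. A decoder for $\boldsymbol T$ recovers $\boldsymbol x$ with $e$ mistakes if, on every such corruption of $\boldsymbol{Tx}$, its output is within Hamming distance $e$ of $\boldsymbol x$.*

Real-valued answers can be rounded, which at most doubles $\Delta$. Answers can also be clipped to their feasible range, so they have logarithmic bit length.

Exchanging one defective item for another changes each outcome by at most 1. Exact recovery is therefore impossible once $\Delta\ge1$.

We use the following notion of Soleymani and Javidi (2024).

**Definition 2** *A vector $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_{n_1})$ with blocks $\boldsymbol x_i\in\{0,1\}^{n_2}$ is $(n_1,t)$-balanced if $|\boldsymbol x_i|\le t$ for every $i$.*

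### 2.3. Concatenated Construction

The next theorem delivers an arbitrary linear hash of almost every block, at a rate close to $(1-\delta)(\frac12-\beta)\log n_1$ bits per test.

**Theorem 3** *Fix $\tau,\rho\ge0$ with $\delta=2\tau+\rho<1$, and fix $\beta\in[0,\frac12)$, $\epsilon\in(0,1)$ and $R\ge2$. There is $\gamma\in(0,\epsilon)$ for which the following holds when $n_1$ is large.*

*Let $p\in[n_1^\gamma,2n_1^\gamma]$ be prime, and let $\boldsymbol H\in\mathbb F_p^{m_2\times n_2}$ with $n_1\le p^{m_2}\le n_1^R$. A randomized polynomial-time algorithm outputs a binary matrix $\boldsymbol T$ with $n_1n_2$ columns and*
$$m\le(1+\epsilon)\frac{2\,n_1m_2\log p}{(1-\delta)(1-2\beta)\log n_1} \tag{2}$$
*rows, together with a deterministic decoder running in time $O(n_1^{1+\epsilon})$.*

*With probability $1-o(1)$, the following holds for every $(n_1,\log^2n_1)$-balanced $\boldsymbol x$ and every $(\tau,\rho,n_1^\beta)$-corruption of $\boldsymbol{Tx}$: the decoder returns $\boldsymbol{Hx}_i$ correctly for all but $\epsilon n_1$ blocks $i$.*

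The proof has three parts.

1. If tests could use integer weights up to about $\sqrt{n_1}$, the digits above the noise level could carry an error-correcting code.
2. Binary tests can realize such weights, up to an *interference* term that depends on few parameters.
3. The interference cannot be measured in a few separate tests, since the adversary would destroy them. We superimpose a description of it on all tests. The interference obscures this description, but the description is much stronger. An estimate of the interference therefore yields a better estimate, and iteration reaches the noise level.

**Constants.** They are chosen in the following order. Let $\eta\le\min(1-\delta,1-2\beta)/20$ be a sufficiently small power of $\frac12$. Let $j$ be an integer that is large in terms of $\epsilon$, and put
$$s=2/\eta^2,\qquad C=5/\eta,\qquad\theta=256^{-j}/(32C).$$
Let $D\ge4/\eta$ be a sufficiently large even integer, and put
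$$D'=\lfloor(1-\delta-6\eta)D\rfloor,\qquad \gamma=\frac{\frac12-\beta-2\eta}{(1+2\eta)D}.$$
A last constant $B_0$ is chosen in Section 3.2. Asymptotic notation may hide all these constants. We also set
$$\Delta=n_1^\beta,\qquad Q=\lceil\Delta\log n_1\rceil,\qquad q=\lceil p^{1+2\eta}\rceil,\qquad h=\lfloor2p\log^2n_1\rfloor .$$
Until the end of Section 4.3, $\boldsymbol x$ is $(n_1,\log^2n_1)$-balanced.

## 3. Connection to Weighted Tests

### 3.1. An Outer Code

We use the expander construction of Alon, Edmonds and Luby (1995). Cut the sequence $(\boldsymbol{Hx}_1,\dots,\boldsymbol{Hx}_{n_1})$ into $m'=\lceil n_1m_2/D'\rceil$ *packets* of $D'$ symbols, padding with zeros.

The hypotheses give $D\le m_2\le R/\gamma$, so a packet meets at most two blocks. Moreover, $m_2/D'\le R_1$ and $n_1\le m'\le R_1n_1$ for an integer $R_1$ that does not depend on $D$.

Encode each packet with a Reed–Solomon code of length $D$ over $\mathbb F_p$. Index both the packets and a set of $m'$ *nodes* by the vertices of a $D$-expander. Each packet sends one code symbol to each neighbouring node.

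The symbols received by node $v$ are linear in $\boldsymbol x$. They are thus the residues modulo $p$ of integers
$$F_{v,a}=\sum_i c_{v,a,i}\,x_i,\qquad 0\le a<D,$$
where $c_{v,a,i}\in\{0,\dots,p-1\}$ vanishes outside two blocks. In particular, $0\le F_{v,a}\le h$.

Say that a node *depends* on a block if a neighbouring packet meets that block. A node depends on at most $2D$ blocks, and at most $L=D(R_1+2)$ nodes depend on any one block.

**Lemma 4** *Suppose each node is either erased or assigned a value for $(F_{v,a})_a$. If the number of correct nodes minus the number of incorrect nodes is at least $(1-\delta-5\eta)m'$, then $\boldsymbol{Hx}_i$ can be computed for all but $\epsilon n_1$ blocks, in time $n_1^{1+o(1)}$.*

**Proof:** Label correct, erased and incorrect nodes by $1$, $0$ and $-1$. Errors-and-erasures decoding recovers a packet whenever the labels of its neighbours sum to at least $D'$. The average label over a neighbourhood has mean at least $1-\delta-5\eta$ and variance at most $4/D$. By Chebyshev's inequality, at most $4m'/(D\eta^2)$ packets fail. These meet at most $8R_1n_1/(D\eta^2)$ blocks, which is at most $\epsilon n_1$ for large $D$. ■

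### 3.2. Realizing Large Weights with Binary Tests

Let
$$B_0=\big\lceil\max\{(2DL+1)/\eta,\ 12L/(\eta^4\theta)\}\big\rceil,$$
and let $\ell$ be the largest power of two with $B_0\ell^2\le m'$. The tests are the points of $B=\lceil m'/\ell^2\rceil+2DL$ disjoint copies of the plane $\mathbb F_\ell^2$. Then $B_0\le B=O(1)$, $\ell=\Theta(\sqrt{n_1})$, and
$$m=B\ell^2\le(1+\eta)m'.$$
Since $D'\log p\ge\gamma D'\log n_1$, this gives (2) when $\eta$ is small enough.

Place the nodes at distinct points, so that nodes depending on a common block lie in different planes. A greedy placement works: at each step at most $2DL$ planes are forbidden and fewer than $m'/\ell^2$ are full. At unused points, set all $c_{v,a,i}$ and $F_{v,a}$ to zero.

An item is *active* in a plane if that plane contains a node depending on the item's block. The *class* of an item is the set of planes in which it is active. Each class consists of at most $L$ planes, and the number of classes is $d\le2^B=O(1)$.

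Partition each plane into *stacks* of $s$ points. Fix $s$ distinct primes in $[p^\eta,2p^\eta]$, and give the points $v$ of each stack these primes as labels $\pi_v$. For large $n_1$,
$$\pi_vh\le q/8, \tag{3}$$
and any $\eta s$ of the primes have product at least $p^2>q$.

The desired weight of item $i$ at $v$ is
$$W_{v,i}=Q\pi_v\sum_{a<D}q^ac_{v,a,i}.$$
We have $W_{v,i}\le Qq^D=n_1^{1/2-2\eta+o(1)}$. Consequently,
$$W_{v,i}\le w\overset{\text{def}}{=}\lfloor\ell^{1-2\eta}\rfloor,\qquad q\le\ell^{1/D}\le\ell^{\eta/4}. \tag{4}$$

Fix a list of $w$ distinct slopes. From now on, a *line* has one of these slopes. Suppose item $i$ is active in a plane, and let $v$ be the unique node there that depends on its block. The *star* of $i$ in this plane consists of the $W_{v,i}$ lines through $v$ with the first $W_{v,i}$ slopes. **We put item $i$ in every test on its star except the centre $v$.**

Let $u^c_\lambda$ be the number of defective items of class $c$ whose star contains the line $\lambda$. Define the interference
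$$J_v=\sum_c\sum_{\lambda\ni v}u^c_\lambda. \tag{5}$$

**Lemma 5** *(a) The stars contribute $J_v-Q\pi_v\sum_aq^aF_{v,a}$ to the outcome of test $v$.*

*(b) Let $\boldsymbol z$ be a real vector indexed by the lines of one plane. For a uniformly random point $v$ of that plane, $\sum_{\lambda\ni v}z_\lambda$ has variance at most $\|\boldsymbol z\|_2^2/\ell$. All $\ell^2$ of these sums can be computed with $O(\ell^2\log\ell)$ arithmetic operations.*

**Proof:** Distinct lines through a point meet nowhere else. The indicator of a star with its centre $v$ removed is therefore the sum of the indicators of its lines, minus $W_{v,i}$ times the indicator of $v$. Summing over the defective items gives (a).

The lines through a random point with two given slopes are independent and uniform. The variances contributed by the different slopes therefore add, which gives the bound in (b).

Finally, a function that is constant on the lines of one slope has its Walsh–Hadamard transform supported on $\ell$ frequencies. The values there are given by a transform of length $\ell$. Add these $w$ transforms and invert once. ■

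Emulating large weights by binary tests is also the principle behind the classical detecting matrices. The advantage of Lemma 5 is locality: once $\boldsymbol J$ is known, a wrong outcome affects only one node.

### 3.3. Separating a Weighted Test from an Offset

The weighted part of outcome $v$ belongs to
$$\mathcal C_v=\Big\{-Q\pi_v\sum_{a<D}q^af_a:\ f_a\in\{0,\dots,h\}\Big\}.$$
Distinct elements of $\mathcal C_v$ are at least $Q$ apart. They are ordered by their digits, so the element nearest to a given number can be found by binary search.

We will add a common unknown offset to all tests in a stack. The next lemma makes this offset identifiable at every precision. It is a stable, digit-by-digit form of the distance property of Chinese remainder codes (Goldreich et al., 2000).

**Lemma 6** *Let $E>0$. If $\operatorname{dist}(u,\mathcal C_v-\mathcal C_v)\le E$ for at least $\eta s$ tests $v$ of a stack, then $|u|\le2qE$. If in addition $E<Q/4$, then $|u|\le E$.*

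**Proof:** For each of these tests write $u=Q\sum_ab_{v,a}q^a+e_v$. Here $|e_v|\le E$, $\pi_v$ divides $b_{v,a}$, and $|b_{v,a}|\le q/8$ by (3). If all $b_{v,a}$ vanish, then $|u|\le E$.

Otherwise, let $a$ be the largest index at which some $b_{v,a}$ is non-zero. The numbers $b_{v,a}$ cannot all be equal, because a common value would be divisible by a product of primes larger than $q$. Subtracting two representations that differ at index $a$ gives
$$Qq^a\le2E+Q\cdot\frac q4\cdot\frac{q^a-1}{q-1}\le2E+\frac{Qq^a}2 .$$
Thus $Qq^a\le4E$, which is impossible when $E<Q/4$. In general it gives $|u|\le E+Q(q/8)\cdot2q^a\le2qE$. ■

## 4. Proposed Construction

### 4.1. A Kronecker Code for the Line Counts

There is an absolute integer $C_0$ such that a random sign matrix $\boldsymbol G_0$ of size $b'\times b$, with $b'=C_0b$, satisfies
$$\|\boldsymbol G_0\boldsymbol z\|_2\le2\sqrt{b'}\,\|\boldsymbol z\|_2,\qquad\|\boldsymbol G_0\boldsymbol z\|_1\ge\tfrac12b'\|\boldsymbol z\|_2\qquad\text{for all }\boldsymbol z \tag{6}$$
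with probability $1-e^{-\Omega(b)}$.

We recall the standard argument. For a fixed unit vector $\boldsymbol z$, the entries of $\boldsymbol G_0\boldsymbol z$ are independent and subgaussian, with second moment 1 and first absolute moment at least $1/\sqrt3$. The two bounds hold for this vector with constants $1.5$ and $0.55$, except with probability $e^{-\Omega(b')}$. A union bound over a $\frac1{50}$-net gives (6).

We combine $\ell_1$ decoding (Candès and Tao, 2005; Dwork et al., 2007) with Kronecker powers, which Indyk and Szarek (2010) used for embeddings into $\ell_1$.

**Lemma 7** *Assume (6) and let $\boldsymbol G=\boldsymbol G_0^{\otimes j}$. Let $\boldsymbol u$ be an integer vector with $\|\boldsymbol u\|_1\le n_1^2$. Suppose we are given estimates of the entries of $\boldsymbol{Gu}$, of which all but a fraction $256^{-j}$ have error at most $E$. Then we can compute an integer vector $\hat{\boldsymbol u}$ with $\|\hat{\boldsymbol u}-\boldsymbol u\|_2\le16^jE$, by solving $O(b^{j-1})$ linear programs of dimension $O(b)$.*

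**Proof:** First let $\boldsymbol y=\boldsymbol G_0\boldsymbol u+\boldsymbol\xi+\boldsymbol e$, where $\boldsymbol e$ is supported on a set $S$ with $|S|\le b'/256$. Let $\boldsymbol u+\boldsymbol z$ minimize the $\ell_1$ norm of the residual. Minimality gives
$$\|\boldsymbol G_0\boldsymbol z\|_1-2\|(\boldsymbol G_0\boldsymbol z)_S\|_1\le2\|\boldsymbol\xi\|_1 .$$
By (6), $\|(\boldsymbol G_0\boldsymbol z)_S\|_1\le b'\|\boldsymbol z\|_2/8$. Hence $\|\boldsymbol z\|_2\le8\|\boldsymbol\xi\|_2/\sqrt{b'}$. Rounding to integers and clipping to $[-n_1^2,n_1^2]$ at most doubles this error.

Now view the estimates as an array with $j$ axes, and apply this decoder along one axis after another. Let $S_0\subset[b']^j$ be the set of exceptional entries. Define $S_i\subset[b']^{j-i}$ as the set of indices whose fibre along axis $i$ contains more than $b'/256$ elements of $S_{i-1}$. If $S_i$ is non-empty, its density is strictly less than 256 times that of $S_{i-1}$. Therefore $S_j$ is empty.

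By induction, after step $i$ the $\ell_2$ error outside $[b]^i\times S_i$ is at most $(16/\sqrt{b'})^i\,(b')^{j/2}E$. Take $i=j$. ■

Put
$$N=\frac{m}{s\,2^d\,16^{d-1}},\qquad M=\lceil\ell^{1-\eta}\rceil .$$
Since $s$ and $\ell$ are powers of two, $N$ is an integer of order $\ell^2$. For a set $S$ of items, write $x(S)=\sum_{i\in S}x_i$.

**Lemma 8** *For each class $c$ one can sample sets $S^c_1,\dots,S^c_N$ of items of class $c$ such that, with probability $1-o(1)$, the following holds for all balanced $\boldsymbol x$ and all $E>0$.*

*From estimates of $x(S^c_1),\dots,x(S^c_N)$, all but $\theta N$ of which have error at most $E$, one can compute $\hat{\boldsymbol u}^c$ satisfying*
$$\sum_{\lambda\notin Z}(\hat u^c_\lambda-u^c_\lambda)^2=O(ME^2)$$
*for some set $Z$ of at most $64M$ lines. On every input of logarithmic bit length, the computation takes time $O(n_1^{1+\epsilon/2})$ and returns integers in $[0,n_1\log^2n_1]$.*

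**Proof:** The proof uses repeated hashing and medians, as in Charikar et al. (2002).

*Construction.* Pad the set of lines in the planes of class $c$ to size $r=Lw\ell$. Let $b=\lceil(2r/M)^{1/j}\rceil$, and sample $\boldsymbol G$ as above. Put
$$A=\Big\lfloor\frac{N}{2CM(b')^j}\Big\rfloor=\Theta(\ell^{2\eta}).$$
Form $A$ partitions of the lines into $M$ *groups*, assigning every line independently and uniformly in each partition. Three properties hold with probability $1-o(1)$.

1. Every group has at most $2r/M\le b^j$ lines. This follows from the Chernoff bound.
2. The stars of any item contain at most $C$ lines of any group. Indeed, all items of a block use lines from one set of size at most $Lw$. A given group contains $C$ of these with probability at most $(Lw/M)^C=O(\ell^{-5})$. There are $O(\ell^4)$ pairs of a block and a group.
3. For every family of at most $AM/8$ groups, fewer than $64M$ lines lie in $A/4$ or more groups of the family. For a fixed family, each line does so independently with probability at most $e^{-A/32}$, by Hoeffding's inequality. Since $A\ge64\ln r$, the union bound is at most $2^{AM}(re^{-A/32})^{64M}\le(2/e)^{AM}$.

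For each group $\Gamma$, assign its lines to distinct columns of $\boldsymbol G$. For each row of $\boldsymbol G$, each $e\in[C]$ and each sign, take the set of items whose $e$-th line in $\Gamma$ exists and has that sign in the row. By property 2, every entry of $\boldsymbol G\boldsymbol u^c_\Gamma$ is a signed sum of the counts of its own $2C$ sets. This defines between $N/2$ and $N$ sets. Let the remaining sets be empty.

*Decoding.* All but a fraction $4C\theta=256^{-j}/8$ of the entries of the vectors $\boldsymbol G\boldsymbol u^c_\Gamma$ are known to within $2CE$. Lemma 7 therefore applies to all but $AM/8$ groups, and gives $\ell_2$ error $O(E)$ in each of them. Call these groups reliable.

Let $\hat u^c_\lambda$ be a median of the $A$ estimates of $u^c_\lambda$, clipped to the stated range. Let $Z$ consist of the lines lying in at least $A/4$ unreliable groups. Property 3 bounds $|Z|$.

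For $\lambda\notin Z$, at least $A/4$ estimates from reliable groups have error at least $|\hat u^c_\lambda-u^c_\lambda|$. The sum of the squared errors outside $Z$ is thus at most $(4/A)\cdot AM\cdot O(E^2)$.

The running time is $N(b\log n_1)^{O(1)}$, with an absolute constant in the exponent. Since $b=O(\ell^{1/j})$, this is $O(n_1^{1+\epsilon/2})$ for large $j$. ■

### 4.2. Our Construction

Partition the stacks of each plane into *cells* of $2^d$ stacks, indexed by $\boldsymbol a\in\{0,1\}^d$. There are $N16^{d-1}$ cells. Identify them with the walks $(i_1,\dots,i_d)$ in a $16$-expander on $[N]$.

The column of $\boldsymbol T$ for an item of class $c$ is defined plane by plane.

- In a plane where the item is active, it belongs to the tests on its star, except the centre.
- In any other plane, consider stack $\boldsymbol a$ of cell $(i_1,\dots,i_d)$. The item belongs to all tests of this stack if $a_c=1$ and the item lies in $S^c_{i_c}$. Otherwise it belongs to none of them.

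The matrix is binary. For a given cell, call class $c$ *silent* if it is active in the plane of the cell. Put $z_c=0$ for silent classes and $z_c=x(S^c_{i_c})$ for the others. By Lemma 5, each test $v$ in stack $\boldsymbol a$ of the cell satisfies
$$(\boldsymbol{Tx})_v=J_v+\langle\boldsymbol a,\boldsymbol z\rangle-Q\pi_v\sum_{e<D}q^eF_{v,e}. \tag{7}$$

### 4.3. Decoding

The decoder passes confidence values from one stage to the next, in the spirit of generalized minimum distance decoding (Forney, 1966).

Consider voters with weights in $[0,1]$, each of whom accepts or rejects each hypothesis. The *score* $\sigma(g)$ of a hypothesis $g$ is the average of the weights, with sign $+$ for acceptance and $-$ for rejection. A *vote* returns a hypothesis $\hat g$ of largest score and the confidence $\kappa=\max(0,\sigma(\hat g))$.

**Lemma 9** *For every hypothesis $g$ we have $\kappa\ge\sigma(g)$. If at most a fraction $\eta$ of the voters accept both $g$ and $\hat g$, then also $-\kappa\ge\sigma(g)-2\eta$.*

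**Proof:** The first claim is immediate, and it implies the second when $\kappa=0$. Otherwise use $\sigma(g)+\sigma(\hat g)\le2\eta$. ■

Let $E_0$ be the least power of two that is at least $4n_1^2$. Call an integer vector $\hat{\boldsymbol J}\in[0,n_1^2]^m$ *$E$-accurate* if there are numbers $\omega_P\in[-n_1^2,n_1^2]$, one for each plane $P$, such that
$$|J_v-\hat J_v-\omega_{P(v)}|\le E/2 \tag{8}$$
for all but $\eta m$ tests $v$. The decoder does not need to know the $\omega_P$. Since $0\le J_v\le w|\boldsymbol x|\le n_1^2$, the zero vector is $E_0$-accurate.

**Lemma 10** *Assume that the sets of Lemma 8 have the stated property for every class. Let $\boldsymbol y$ be a $(\tau,\rho,\Delta)$-corruption of $\boldsymbol{Tx}$, and let $E\in[2\Delta,E_0]$ be a power of two. From $\boldsymbol y$ and an $E$-accurate vector, one can compute an $E/2$-accurate vector in time $O(n_1^{1+\epsilon/2})$.*

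**Proof:** Call a non-erased test *good* if it satisfies (8) and its answer has error at most $\Delta$. Call the other non-erased tests *bad*. Then
$$\#\text{good}-\#\text{bad}\ge(1-\delta-2\eta)m. \tag{9}$$
The *offset* of a stack is $o=\omega_P+\langle\boldsymbol a,\boldsymbol z\rangle$, and $|o|\le E_0$. By (7), for a good test $v$ the number $y_v-\hat J_v-o$ is within $E$ of the true element of $\mathcal C_v$.

*Step 1: stacks.* The hypotheses are the multiples of $E$ in $[-E_0,E_0]$. A non-erased test has weight 1, and accepts $g$ if
$$\operatorname{dist}(y_v-\hat J_v-g,\ \mathcal C_v)\le2E.$$
An erased test has weight 0 and accepts nothing.

By Lemma 6, two hypotheses accepted by the same $\eta s$ tests differ by at most $8qE$. The list of hypotheses accepted by at least $\eta s$ tests therefore has size $O(q)$.

Rounding a listed hypothesis towards zero to a multiple of $2E$ gives a hypothesis listed at scale $2E$. We can thus compute the lists successively at scales $E_0,E_0/2,\dots,E$, in time $q\log^{O(1)}n_1$ per stack.

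If the final list is non-empty, it contains a hypothesis of largest score, and we let $(\hat o,\kappa)$ be the result of the vote. If it is empty, set $\hat o=\kappa=0$.

Put $E_1=9qE$. Give $\kappa$ the sign $+$ if $|\hat o-o|\le E_1$, and the sign $-$ otherwise. Let $g$ be $o$ rounded towards zero to a multiple of $E$. Every good test accepts $g$. When the sign is $-$ and the list is non-empty, fewer than $\eta s$ tests accept both $g$ and $\hat o$. When the list is empty, $\sigma(g)<\eta$. By Lemma 9 and (9), the average signed confidence of the stacks is at least $1-\delta-4\eta$.

*Step 2: cells.* The voters are now the $2^d$ stacks of a cell, weighted by their confidences. Stack $\boldsymbol a$ accepts $(\omega',\boldsymbol z')\in\mathbb R^{1+d}$ if
$$|\hat o_{\boldsymbol a}-\omega'-\langle\boldsymbol a,\boldsymbol z'\rangle|\le E_1 .$$
The score of the true pair $(\omega_P,\boldsymbol z)$ is the average signed confidence of these stacks. We carry out the vote by testing every subset of the constraints for feasibility, which takes a constant number of linear programs of constant dimension. Let $(\hat\omega,\hat{\boldsymbol z})$ be the winner.

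Call the cell *sound* if $|\hat z_c-z_c|>4E_1$ for at most $\eta^{-2}$ classes $c$. In a sound cell, call these classes *exceptional*.

We use the following theorem of Erdős (1945). If $K$ real coefficients exceed the length of an interval in absolute value, then a uniformly random subset sum falls in that interval with probability at most $\binom K{\lfloor K/2\rfloor}2^{-K}\le K^{-1/2}$. It follows that, in an unsound cell, at most a fraction $\eta$ of the stacks accept both the winner and the true pair.

Let $\mu$ be the confidence of a cell, with sign $+$ if the cell is sound and $-$ otherwise. By Lemma 9, its mean over the cells satisfies
$$\bar\mu\ge1-\delta-6\eta\ge4\eta .$$

*Step 3: classes.* Estimate $x(S^c_i)$ by the confidence-weighted median of $\hat z_c$ over the cells with $i_c=i$.

For a uniformly random cell, put $f_c(i)=\mathbb E[\mu-\bar\mu\mid i_c=i]$. Norms below are taken with respect to the uniform distribution on $[N]$. The expander bound gives
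$$\mathbb E\Big(\sum_cf_c(i_c)\Big)^2\le\sum_{c,c'}2^{-|c-c'|}\|f_c\|\,\|f_{c'}\|\le3\sum_c\|f_c\|^2 .$$
Also $\sum_c\|f_c\|^2=\mathbb E\big[(\mu-\bar\mu)\sum_cf_c(i_c)\big]$, and $\mu$ has variance at most 1. The Cauchy–Schwarz inequality now yields $\sum_c\|f_c\|^2\le3$.

Suppose that $f_c(i)\ge-\eta$. Suppose also that, among the cells with $i_c=i$, class $c$ is exceptional in at most a fraction $\eta/2$ and silent in at most a fraction $\eta/2$. Then the estimates within $4E_1$ of $x(S^c_i)$ outweigh the others, by at least $4\eta-\eta-2\eta>0$ per cell. The weighted median therefore has error at most $4E_1$.

Let $\chi_c$ be the fraction of all cells in which $c$ is exceptional, so that $\sum_c\chi_c\le\eta^{-2}$. By Markov's inequality, the fraction of indices $i$ at which the error for class $c$ exceeds $4E_1$ is at most
$$\frac{\|f_c\|^2}{\eta^2}+\frac{2\chi_c}{\eta}+\frac{2L}{\eta B}.$$
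The last term is at most $\theta/2$. The first two terms, summed over all classes, are at most $3/\eta^3$. So this fraction exceeds $\theta$ for at most $6/(\eta^3\theta)$ classes.

This bound does not depend on $d$ or $B$. By the choice of $B_0$, these classes are active in at most $\eta B/2$ planes. Call those planes *lost*.

*Step 4: interference.* Apply the decoder of Lemma 8 to every class, and define a new vector $\hat{\boldsymbol J}'$ by substituting $\hat{\boldsymbol u}^c$ in (5). Its entries lie in $[0,dwn_1\log^2n_1]\subset[0,n_1^2]$.

Consider a plane that is not lost. Lemma 8 applies, with error $4E_1$, to every class active there. The lines in the corresponding sets $Z$ cover a fraction $O(M/\ell)=o(1)$ of the plane.

At every other point of the plane, $J_v-\hat J'_v=\sum_{\lambda\ni v}\zeta_\lambda$. Here $\zeta_\lambda=\sum_c(u^c_\lambda-\hat u^c_\lambda)$ off those lines, and $\zeta_\lambda=0$ on them. Thus $\|\boldsymbol\zeta\|_2^2=O(Mq^2E^2)$.

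Let $\omega'_P$ be the mean of $\sum_{\lambda\ni v}\zeta_\lambda$ over the plane, so that $|\omega'_P|\le n_1^2$. By Lemma 5(b) and (4), the variance of this sum is
$$O(Mq^2E^2/\ell)=O(\ell^{-\eta/2}E^2).$$
Chebyshev's inequality gives $|J_v-\hat J'_v-\omega'_P|\le E/4$ on all but a fraction $o(1)$ of the plane. Counting the lost planes as well, at most $(\eta/2+o(1))m$ tests violate this bound. Hence $\hat{\boldsymbol J}'$ is $E/2$-accurate.

Step 1 takes time $mq\log^{O(1)}n_1$, which is within the stated bound for large $D$. Steps 2 and 3 take time $n_1^{1+o(1)}$. Lemmas 5(b) and 8 cover Step 4. ■

Each application of Lemma 10 computes the interference afresh, so the exceptional tests do not accumulate.

> **Algorithm 1** Decoder for $\boldsymbol T$
>
> 1. Set $\hat{\boldsymbol J}=\boldsymbol 0$ and $E=E_0$.
> 2. While $E\ge4\Delta$, update $\hat{\boldsymbol J}$ by Lemma 10 and halve $E$.
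> 3. In each stack, estimate the offset and read or erase each test, as described below.
> 4. Decode the packets by Lemma 4.

**Proof of Theorem 3:** The row bound was proved in Section 3.2. There are $O(1)$ classes, so the hypothesis of Lemma 10 holds with probability $1-o(1)$. After $O(\log n_1)$ iterations we have an $E$-accurate vector with $2\Delta\le E<4\Delta$. In particular, $E=o(Q)$.

It remains to specify line 3. Run Step 1 once more. If the list of a stack is empty, erase the stack. Otherwise, for each non-erased test put
$$t_v=\operatorname{dist}(y_v-\hat J_v-\hat o,\ \mathcal C_v).$$
Choose $i\in[s+1]$ such that no $t_v$ lies in $(2iE,2(i+1)E]$. Say that $v$ *agrees* if $t_v\le2iE$.

Let $n_+$ non-erased tests agree and $n_-$ disagree. Keep any $\max(n_+-n_-,0)$ of the agreeing tests and erase all other tests. At each kept test, read the digits of the element of $\mathcal C_v$ nearest to $y_v-\hat J_v-\hat o$.

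Let $n_g$ and $n_b$ count the good and bad tests in the stack. We claim that
$$\#\text{correct}-\#\text{incorrect}\ge n_g-n_b-2\eta s. \tag{10}$$
If the list is empty, this holds because $n_g<\eta s$. Otherwise $n_g+n_b=n_++n_-$, and $n_+\ge n_g$ by the maximality of $\hat o$. There are three cases.

- *$n_+\le n_-$.* The left side of (10) is $0\ge n_+-n_-\ge n_g-n_b$.
- *$n_+>n_-$ and at least $\eta s$ good tests agree.* The second part of Lemma 6 gives $|\hat o-o|\le(2i+1)E$. Every good test is then within $2(i+1)E$ of its true element. It therefore agrees, by the choice of $i$, and is read correctly if kept. At most $n_+-n_g$ kept tests are incorrect. The left side is at least $n_+-n_--2(n_+-n_g)=n_g-n_b$.
- *$n_+>n_-$ and fewer than $\eta s$ good tests agree.* Then $n_g<n_-+\eta s$, so $n_g-n_b<n_--n_++2\eta s$. The left side is at least $n_--n_+$.

Sum (10) over the stacks, use (9), and discard the at most $\eta m'$ unused points. Correct nodes outnumber incorrect nodes by at least $(1-\delta-5\eta)m'$, and Lemma 4 completes the decoding. The total time is $O(n_1^{1+\epsilon})$. ■

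### 4.4. The Thresholds

**Theorem 11** *Fix $\alpha\in(0,1)$, $\beta\in[0,\frac12)$, $\epsilon\in(0,1)$ and $\tau,\rho\ge0$ with $\delta=2\tau+\rho<1$. Let $k=\lfloor n^\alpha\rfloor$, consider $(\tau,\rho,k^\beta)$-corruptions, and put*
$$m^*=\frac{m_0}{(1-\delta)(1-2\beta)}.$$

*(a) For large $n$, a randomized polynomial-time algorithm outputs a design with at most $(1+\epsilon)m^*$ tests and a decoder running in time $O(k^{1+\epsilon})$. With probability $1-o(1)$, this decoder recovers a fraction $1-o(1)$ of $\mathscr B_{n,k}$ with $\epsilon k$ mistakes.*

*(b) For any non-adaptive design with at most $(1-\epsilon)m^*$ tests, every decoder recovers only a fraction $o(1)$ of $\mathscr B_{n,k}$ with $\epsilon k/2$ mistakes.*

**Proof:** (a) It suffices to obtain $(1+O(\epsilon))m^*$ tests and then rescale $\epsilon$. Fix $t_0\ge\max\{100/\epsilon^3,\ 1/(1-\alpha)\}$ and put $t_1=\lceil(1+\epsilon)t_0\rceil$. Split the items into $n_1=\lceil k/t_0\rceil$ blocks of length $n_2=\lceil n/n_1\rceil$, padding with non-defective items.

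*Block loads.* For uniform $\boldsymbol x\in\mathscr B_{n,k}$, the number $X$ of defective items in a block is hypergeometric. Its mean $\nu$ is at most $(1+\epsilon/2)t_0$, and its variance is at most $\nu$. The bound $\Pr[X\ge t]\le(e\nu/t)^t$ shows that $\boldsymbol x$ is $(n_1,\log^2n_1)$-balanced with probability $1-o(1)$.

Let $Y$ count the defective items in blocks with $X>t_1$. In such a block, $X\le8(X-\nu)^2/(\epsilon^2t_0)$. Hence $\mathbb EY\le12n_1/\epsilon^2\le\epsilon k/8$. Moving one defective item changes $Y$ by $O(1)$. Exposing the $k$ items one at a time and applying Azuma's inequality gives $Y\le\epsilon k/4$ with probability $1-o(1)$.

*The hash.* Apply Theorem 3 with $R=2t_1/\alpha$, with $\epsilon'=\epsilon(1-\alpha)/10$ in place of $\epsilon$, and with a noise exponent slightly larger than $\beta$. Let $f$ be least with $p^f>n_2$. Label the items of a block by distinct non-zero elements $\xi\in\mathbb F_{p^f}$, and give item $\xi$ the BCH column
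$$(\xi,\xi^2,\dots,\xi^{t_1})\in\mathbb F_p^{ft_1}.$$
Then $n_1\le p^{m_2}\le n_1^R$, and
$$n_1m_2\log p\le n_1t_1\log(pn_2)\le(1+O(\epsilon))\,k\log(n/k).$$
Inequality (2) gives the required number of tests.

*Recovery.* Since $p>t_1$, Newton's identities recover the locator polynomial of any set of at most $t_1$ items from its hash. Its roots can be found deterministically in time $p\log^{O(1)}n$ (Berlekamp, 1970). If this procedure does not produce a set of at most $t_1$ items, output the empty set for that block.

Blocks with $X>t_1$ cause at most $2Y$ mistakes. The other blocks with a wrong hash cause at most $2t_1\epsilon'n_1\le\epsilon k/2$. The total is at most $\epsilon k$.

(b) We combine the counting argument of Erdős and Rényi (1963) with the row deletion used by Erdoğan et al. (2022). Delete $2\lfloor\tau m\rfloor+\lfloor\rho m\rfloor$ rows. The *signature* of $\boldsymbol x$ is the list of values $\lfloor(\boldsymbol{Tx})_v/k^\beta\rfloor$ on the remaining rows.

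By Hoeffding's inequality, all but a fraction $o(1)$ of the vectors have every outcome within $\sqrt k\log k$ of its mean. The number of signatures of these typical vectors is at most
$$\big(2k^{1/2-\beta}\log k+2\big)^{(1-\delta)m+3}\le2^{(1-\epsilon+o(1))k\log(n/k)}.$$

Two vectors $\boldsymbol x,\boldsymbol x'$ with the same signature have a common corruption. Erase $\lfloor\rho m\rfloor$ of the deleted rows, answer according to $\boldsymbol x'$ on another $\lfloor\tau m\rfloor$ of them, and answer according to $\boldsymbol x$ everywhere else. If both vectors are recovered, they are within distance $\epsilon k$.

Each signature therefore accounts for at most
$$\sum_{i\le\epsilon k/2}\binom ki\binom ni\le2^{(\epsilon/2+o(1))k\log(n/k)}$$
recovered vectors. Since $\binom nk\ge(n/k)^k$, the claim follows. ■

**Theorem 12** *Fix $\beta,\tau,\rho,\epsilon$ as in Theorem 11. Consider $(\tau,\rho,n^\beta)$-corruptions, and put*
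$$m^*=\frac{2n}{(1-\delta)(1-2\beta)\log n}.$$

*(a) For large $n$, a randomized polynomial-time algorithm outputs a design with at most $(1+\epsilon)m^*$ tests and a decoder running in time $O(n^{1+\epsilon})$. With probability $1-o(1)$, this decoder recovers every $\boldsymbol x\in\{0,1\}^n$ with $\epsilon n$ mistakes.*

*(b) There is $\epsilon'>0$ such that, for any non-adaptive design with at most $(1-\epsilon)m^*$ tests, every decoder recovers only a fraction $o(1)$ of $\{0,1\}^n$ with $\epsilon'n$ mistakes.*

**Proof:** (a) Take $n_2=\lceil\log n\rceil$ and $n_1=\lceil n/n_2\rceil$. Every vector is then balanced. Apply Theorem 3 with $R=2$, a sufficiently small accuracy parameter and a noise exponent slightly larger than $\beta$.

Let each row of $\boldsymbol H$ read the next $\lfloor\log p\rfloor$ entries of a block as a binary number. This hash is injective, and $n_2\le m_2\log p\le(1+\gamma+o(1))n_2$. The claim follows from Theorem 3.

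(b) Repeat the proof of Theorem 11(b) for uniform $\boldsymbol x\in\{0,1\}^n$. The typical vectors have at most $2^{(1-\epsilon+o(1))n}$ signatures. For small $\epsilon'$, a Hamming ball of radius $2\epsilon'n$ has at most $2^{\epsilon n/2}$ points. ■

Part (a) of each theorem also holds when the perturbation is bounded only in root mean square. By Markov's inequality, all but a fraction $o(1)$ of the perturbations are within a factor $\log n$ of that bound, and a slight increase of $\beta$ and $\tau$ absorbs the difference.

In particular, Theorem 11(a) covers Gaussian noise of variance $k^{2\beta}$ with $O(k)$ tests. For exact recovery in that model, Li et al. (2026) reach this order with a least squares search, while their efficient estimator uses on the order of $k\log n$ tests.

## 5. Conclusion

For almost exact recovery of a uniformly random set of $k=n^\alpha$ defective items, a non-adaptive counting test carries $(1-2\tau-\rho)(\frac12-\beta)\log k$ bits to first order, and an almost-linear-time decoder can extract them. Perturbations remove the low digits of every outcome, wrong answers and erasures remove a fraction of the outcomes, and the two losses multiply. The same holds for arbitrary binary vectors, with $n$ in place of $k$.

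The ranges of the parameters cannot be enlarged beyond their endpoints. If $2\tau+\rho>1$, any two vectors have a common corruption once $m$ is large. If $\beta>\frac12$, the adversary can replace polynomially many outcomes of a typical vector by their rounded means.

We have not determined the smallest number of mistakes attainable at the threshold. It also remains open whether the design can be made deterministic, and whether its constants can be reduced to a practical size.
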